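# Discovering Sparse Directed Cyclic Graphs with Quadratically Many Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson's (1996) Cyclic Causal Discovery (CCD) algorithm recovers the Markov equivalence class of a directed graph with feedback. It is sound and d-separation complete, and its stated cost on $n$ variables and degree $r$ is $O(n^{r^2+4})$ conditional independence tests. This paper obtains the same guarantees, under the same assumptions, from at most $n(n-1)+7k^22^kn$ tests, where $k\le r^2$ is the degree of the partial ancestral graph. The output contains every mark that CCD finds, and sometimes more. Every such algorithm needs $\Omega(n^2+k2^kn)$ tests, even on graphs of degree $O(\sqrt k)$. The cost of discovery at degree $r$ is therefore $\Theta(n^2)+2^{\Theta(r^2)}n$. In contrast with the acyclic case, bounding the in-degree is not enough: in-degree three already forces $2^{\Omega(n)}$ tests. The proof also shows that marginal independence is the only non-local ingredient of cyclic Markov equivalence.

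## 1 DIRECTED GRAPH MODELS

Throughout, $G$ is a directed graph on a set $V$ of $n$ vertices. Directed cycles, including those of length two, are allowed; loops are not. The *degree* $r$ of $G$ is the largest number of vertices linked to a single vertex by an arrow in either direction.

The ancestors and descendants of a set $W$, its own members included, are written $\mathrm{An}(W)$ and $\mathrm{De}(W)$. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. A *strict descendant* of $u$ is a descendant of $u$ that is not an ancestor of $u$.

A *component* is a maximal set of vertices that are all ancestors of one another. For a component $C$, let $P(C)$ be the set of vertices outside $C$ that have a child in $C$. An ancestral set that omits a vertex of $C$ is disjoint from $\mathrm{De}(C)$. This applies in particular to $\mathrm{An}(P(C))$.

**Definition:** d-separation. Let $X,Y,Z$ be disjoint sets. Then $X$ and $Y$ are *d-connected* given $Z$ if some path between them has all its colliders in $\mathrm{An}(Z)$ and none of its non-colliders in $Z$. Otherwise they are *d-separated*, written $X\perp Y\mid Z$.

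### 1.1 THE MORALIZATION CRITERION

For an ancestral set $A$, the *moral graph* $M(A)$ is the undirected graph on $A$ in which two vertices are *joined* if one is a parent of the other or they have a common child in $A$. It grows with $A$. The following standard fact is used throughout. It is due to Lauritzen *et al.* (1990) for directed acyclic graphs (DAGs); for cyclic graphs see Spirtes (1995) and Forré and Mooij (2017).

> $X\perp Y\mid Z$ if and only if every path from $X$ to $Y$ in $M(\mathrm{An}(X\cup Y\cup Z))$ meets $Z$.

### 1.2 THE MARKOV AND FAITHFULNESS ASSUMPTIONS

The assumptions are those of Richardson (1996). No variable is hidden, each d-separation in $G$ is a conditional independence in the observed distribution (Markov), and there are no other conditional independencies (Faithfulness). An independence oracle is then an oracle for d-separation in $G$. A call to the oracle is a *test*, and the test *succeeds* if the answer is "independent".

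## 2 DISCOVERY

Graphs with the same d-separations are *Markov equivalent*. Two vertices are *adjacent* if no set d-separates them. In a cyclic graph this can happen without an arrow between them. Write $\mathrm{Adj}(u)$ for the set of vertices adjacent to $u$, and put
$$k=\max_u|\mathrm{Adj}(u)|.$$
*Distance* always refers to the graph of adjacencies. Adjacent vertices are joined in $M(V)$, so $k\le r^2$. A triple $\langle u,c,v\rangle$ of distinct vertices is *unshielded* if $c$ is adjacent to both $u$ and $v$ but these two are not adjacent.

### 2.1 THE COST OF DISCOVERY

How many tests are needed to determine the Markov equivalence class of a sparse graph that may have cycles?

Richardson (1996) bounds the cost of CCD by $O(n^{r^2+4})$. I know of no published bound for this problem in which the exponent of $n$ is independent of the degree. Later work on cycles has taken other directions. Strobl (2018) allows hidden variables, without a guarantee of identifying the class. Mooij and Claassen (2020) treat σ-separation, a different criterion. Claassen and Mooij (2023) compute a representation of the class quickly when the graph itself is given. Semnani and Robeva (2023) start from the set of independencies and search over partially ordered partitions.

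More is known for DAGs. Margaritis and Thrun (1999) and Pellet and Elisseeff (2008) save tests by first finding Markov blankets. Mokhtarian *et al.* (2020) learn DAGs of in-degree $d$ with $O(n^2+d^22^dn)$ tests and show that $\Omega(n^2+d2^dn)$ are necessary. Franquesa Monés *et al.* (2026) give bounds in terms of the undirected cliques of the essential graph.

Cycles raise two obstacles. First, the method of Mokhtarian *et al.* repeatedly deletes a vertex without changing the d-separations among the rest, and a directed four-cycle has no such vertex. Second, cyclic Markov equivalence is not local: two graphs can differ only in a d-separation between distant vertices (Richardson 1997). CCD accordingly searches for a separating set for every non-adjacent pair. The algorithm below deletes no vertices, and it spends just two tests on each distant pair.

### 2.2 PARTIAL ANCESTRAL GRAPHS (PAGs)

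**Definition** (Richardson 1996): A *PAG for* $G$ has an edge between each adjacent pair, and no other edges. It may carry the following marks, each of which must be true in every graph Markov equivalent to $G$.

(i) A tail at $u$ on the edge $uv$ says that $u\in\mathrm{An}(v)$.

(ii) An arrowhead at $v$ on the edge $uv$ says that $v\notin\mathrm{An}(u)$.

(iii) An underlining of $\langle u,c,v\rangle$ says that $c\in\mathrm{An}(u,v)$.

(iv) A dotted underlining of $\langle u,c,v\rangle$, where both edges point to $c$, says that $c$ is not a descendant of a common child of $u$ and $v$.

All other endpoints carry circles, which assert nothing. To *orient* $z\Rightarrow w$ is to put a tail at $z$ and an arrowhead at $w$ on the edge $zw$.

## 3 QUADRATIC CYCLIC DISCOVERY (QCD) ALGORITHM

**Input:** An independence oracle for $G$. Neither $k$ nor $r$ is supplied.

**Output:** A PAG $\Psi$ for $G$.

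All choices are made by a fixed ordering, so the output depends only on the oracle's answers.

**¶A.** Test $u\perp v\mid V\setminus\{u,v\}$ for every pair. Let $\mathrm{Mb}(u)$ be the set of $v$ for which this test fails.

**¶B.** Declare every vertex *open*, give it the candidate list $N(u)=\mathrm{Mb}(u)$, and set $j=0$. At any moment, $O(u)$ and $F(u)$ denote the open and the closed members of $N(u)$. Whenever a test $u\perp v\mid S$ succeeds, store $S$ as $\mathrm{Sep}(u,v)=\mathrm{Sep}(v,u)$, unless a set is already stored. While an open vertex remains, make the first available move of the following three.

*Close.* Choose an open $u$ with $|N(u)|\le j$.

1. For $T\subseteq N(u)$, put
$$T^\circ=T\cup\{y\in\mathrm{Mb}(u): y\text{ is closed and }\mathrm{Out}(y)\cap T\ne\emptyset\}.$$
Test $u\perp v\mid T^\circ\setminus\{v\}$ for all $v\in O(u)$ and all $T\subseteq N(u)$. Afterwards remove from $N(u)$ each $v$ for which a test succeeded.
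2. Declare $u$ closed. Remove $u$ from $N(v)$ for every $v\in\mathrm{Mb}(u)\setminus N(u)$.
3. For each $v\in\mathrm{Mb}(u)\setminus N(u)$ and each $c\in N(u)\setminus\mathrm{Sep}(u,v)$, test $u\perp v\mid\mathrm{Sep}(u,v)\cup\{c\}$. Let $\mathrm{Out}(u)$ be the set of $c$ for which one of these tests fails.

*Prune.* Choose an open $u$ with $|F(u)|\le j<|N(u)|$ that has not yet been tried with the present values of $j$ and $O(u)$. Select $j+1-|F(u)|$ members of $O(u)$. For each selected $v$ and each $T\subseteq F(u)$, test
$$u\perp v\mid (O(u)\setminus\{v\})\cup T.$$
If any test succeeds, remove one such $v$ from $N(u)$.

*Raise.* Increase $j$ by one.

**¶C.** Let $\Psi$ have an edge, with two circles, between $u$ and each member of $N(u)$. (Lemma 3 shows that now $N(u)=\mathrm{Adj}(u)$.) For each ordered pair $(u,v)$ at distance two and each $T\subseteq\mathrm{Adj}(u)$, test $u\perp v\mid T$.

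Call an unshielded triple $\langle u,c,v\rangle$ a *collider triple* if some successful test for $(u,v)$ or $(v,u)$ in this step omitted $c$. In that case orient $u\Rightarrow c$ and $v\Rightarrow c$. Underline all other unshielded triples.

**¶D.** For each ordered pair $(u,v)$ at distance two and each $T\subseteq\mathrm{Adj}(u)$, put
$$T^+=T\cup\{y:\langle u,c,y\rangle\text{ is a collider triple for some }c\in T\},$$
and test $u\perp v\mid T^+\setminus\{v\}$. If this succeeds, $T$ is *good* for $(u,v)$. A vertex $t\in\mathrm{Adj}(u)$ *spoils* $T$ for $(u,v)$ if $T$ is good and $T\cup\{t\}$ is not.

Orient $u\Rightarrow t$ whenever $t$ spoils a set for $(u,v)$. Give a collider triple $\langle u,c,v\rangle$ a dotted underlining if some good set for $(u,v)$ contains $c$.

**¶E.** Consider each ordered unshielded triple $\langle u,z,v\rangle$ and each $t\in\mathrm{Adj}(u)$. If, for $(u,v)$, the vertex $t$ spoils some set containing $z$, choose one such set $T$ and put $S=T^+\setminus\{v\}$. For each $w\in\mathrm{Adj}(z)\setminus(S\cup\{u,v\})$, test $u\perp v\mid S\cup\{w\}$, and orient $z\Rightarrow w$ if the test fails.

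**¶F.** Test every pair for marginal independence. Orient an edge as $z\Rightarrow w$ whenever a third vertex $y$ has $y\perp z$ and $y\not\perp w$.

**¶G.** Suppose that $\langle u,c,v\rangle$ and $\langle u,d,v\rangle$ are collider triples, the first is dotted, and $c$ and $d$ are adjacent. If the edge $cd$ has no arrowhead at $d$, put a tail there.

Several ingredients are borrowed. Step ¶A is the total conditioning of Pellet and Elisseeff (2008). Treating vertices with short lists first follows Mokhtarian *et al.* (2020). The rules in ¶C and ¶G adapt rules of CCD, and the sets $T^+$ are particular subsets of CCD's **Local** sets. The new parts are the close-and-prune scheme, and the proof that the few tests in ¶C–¶F are enough.

### 3.1 SOUNDNESS AND COMPLETENESS

**Theorem 1 (Soundness).** The output $\Psi$ is a PAG for $G$. It contains every tail, arrowhead, underlining and dotted underlining that CCD produces from the same oracle, and for some graphs it contains more.

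The d-separations can be read directly from $\Psi$. For $W\subseteq V$, let $\overline W$ be the smallest superset of $W$ such that every edge with exactly one end in $\overline W$ has an arrowhead at its outer end. Let $\Psi^m(W)$ be the undirected graph on $\overline W$ that has

- the edges of $\Psi$ inside $\overline W$, and
- an edge $uv$ for each unshielded triple $u\Rightarrow c\Leftarrow v$ with $c\in\overline W$ and no dotted underlining.

**Theorem 2 (d-separation Completeness).** $X\perp Y\mid Z$ holds in $G$ if and only if $Z$ separates $X$ from $Y$ in $\Psi^m(X\cup Y\cup Z)$. Hence two graphs give the same output if and only if they are Markov equivalent.

**Corollary A (Locality).** Two directed graphs on $V$ are Markov equivalent if and only if they agree on

(i) adjacencies;

(ii) marginal d-separations of pairs;

(iii) all statements $u\perp v\mid S$ in which $S\cup\{v\}$ lies within distance two of $u$.

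**Proof:** Necessity is immediate. For sufficiency, ¶C–¶G use only the information in (i)–(iii), so the two outputs coincide and Theorem 2 applies. ∴

### 3.2 TRACE OF THE QCD ALGORITHM

Let $G$ be $a\to x\rightleftarrows y\leftarrow b$. Steps ¶A and ¶B find that $a,b$ is the only non-adjacent pair. Step ¶C points the four edges at $a$ and $b$ towards $x$ and $y$. In ¶D the good sets for $(a,b)$ are $\emptyset$ and $\{x,y\}$, so both collider triples are dotted. Step ¶G then puts two tails on $xy$, which reveals the cycle.

Now let $G$ have the arrows $z\to u\to w$, $z\to v\to w$ and $z\to w$. Its only d-separation is $u\perp v\mid z$. CCD leaves two circles on $zw$, since no triple is dotted and no vertex is non-adjacent to both ends of an edge. In QCD, $w$ spoils $\{z\}$ for $(u,v)$, and ¶E orients $z\Rightarrow w$.

### 3.3 COMPLEXITY OF THE QCD ALGORITHM

**Theorem 3 (Upper Bound).** QCD makes at most
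$$n(n-1)+7k^22^kn$$
tests. For $k\ge1$, counting a test as one step, it runs in time $O(kn^2)+k^{O(1)}2^kn$.

An algorithm *identifies* a class of graphs if its outputs differ on any two inequivalent members. The next theorem concerns deterministic adaptive algorithms. They may use unlimited computation, and may test $X\perp Y\mid Z$ for arbitrary disjoint sets.

**Theorem 4 (Lower Bounds).** The following hold in the worst case for graphs on $n$ vertices.

(a) There are absolute constants $\alpha>0$ and $\beta\ge2$ such that, for $4\le k<n$, identifying the graphs with PAG degree at most $k$ and degree at most $\beta\sqrt k$ takes at least $\alpha(n^2+k2^kn)$ tests. Degree four already forces $\Omega(n^2)$ tests.

(b) For $n\ge5$, identifying the graphs of in-degree at most three takes at least $2^{\lfloor (n-2)/3\rfloor}$ tests. This holds even if all but two vertices have degree at most four.

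(c) Let $k\ge2$ be even, $n\ge k+2$ and $1\le s\le n$. If every conditioning set has size at most $s$, identifying the graphs of PAG degree $k$ takes at least $(n/s)^k/n^2$ tests.

By (a), for $k\ge4$ the bound of Theorem 3 is within a factor $O(k)$ of optimal. It is within a constant factor whenever $k^22^k=O(n)$. By (b), the in-degree cannot replace $k$, although it does for DAGs. By (c), no algorithm restricted to bounded conditioning sets can make the exponent of $n$ independent of $k$. QCD uses large conditioning sets only in ¶A; all the others have size at most $k^2+1$.

**Corollary B.** For $r\ge4$ and $n>r^2$, the number of tests needed to identify the graphs of degree at most $r$ is
$$\Theta(n^2)+2^{\Theta(r^2)}n.$$
In particular, polynomially many tests suffice if and only if $r=O(\sqrt{\log n})$, and QCD then runs in polynomial time.

**Proof:** The upper bound is Theorem 3 with $k\le r^2$. For the lower bound, use Theorem 4(a) with $k=\lfloor(r/\beta)^2\rfloor$ if this is at least four. Otherwise $r$ is bounded, and the $\Omega(n^2)$ bound suffices. ∴

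For DAGs of degree $r$, $O(n^2+r^22^rn)$ tests are enough (Mokhtarian *et al.* 2020). The square in the exponent is thus a cost of feedback.

Two limitations remain. A factor $k$ separates the second terms of the upper and lower bounds. Also, as with CCD, $\Psi$ is not claimed to display every endpoint mark shared by the equivalence class.

## 4 PROOFS OF THEOREMS 1, 2 AND 3

Lemma 1 collects familiar consequences of the moralization criterion. Parts (a) and (e) are Corollary A and Lemma 11 of Richardson (1996).

**Lemma 1:**

(a) Vertices $u$ and $v$ are adjacent if and only if they are joined in $M(\mathrm{An}(u,v))$.

(b) If $z$ and $w$ are adjacent and $w\notin\mathrm{An}(z)$, then $z\in P(C)$, where $C$ is the component of $w$. In particular, $z\in\mathrm{An}(w)$.

(c) If no member of $W$ is a strict descendant of $u$, and $A=\mathrm{An}(W\cup\{u\})$, then the vertices joined to $u$ in $M(A)$ are those of $\mathrm{Adj}(u)\cap A$.

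(d) Let $A$ be ancestral and $u,v\in A$. If $S\subseteq A\setminus\{u,v\}$ contains every vertex joined to $u$ in $M(A)$, then $u\perp v\mid S$.

(e) If $u\perp v\mid S$ and $Q\subseteq\mathrm{An}(S\cup\{u,v\})\setminus\{u,v\}$, then $u\perp v\mid S\cup Q$.

**Proof:** (a) An edge $uv$ persists in every larger moral graph. If there is no such edge, $\mathrm{An}(u,v)\setminus\{u,v\}$ d-separates the pair.

(b) By (a), either $z\to w$, or there is a common child $c\in\mathrm{An}(z,w)$. In the latter case $c\notin\mathrm{An}(z)$, because $w\notin\mathrm{An}(z)$. So $c$ is both a child and an ancestor of $w$, and lies in $C$.

(c) Let $c\in A$ be a child of $u$. It is an ancestor of some $w\in W\cup\{u\}$. This $w$ is a descendant of $u$, hence also an ancestor of $u$. Thus $c\in\mathrm{An}(u)$, and the claim follows from (a).

(d) The set $S$ cuts off $u$ in $M(A)$, and so also in the subgraph $M(\mathrm{An}(S\cup\{u,v\}))$.

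(e) The moral graph is unchanged and the separating set is larger. ∴

By (b), an orientation $z\Rightarrow w$ is true of $G$ as soon as $w\notin\mathrm{An}(z)$.

**Lemma 2:** Let $C$ be a component, let $a,b\in P(C)$ be distinct, and let $w\in\mathrm{De}(C)$. Then $M(\mathrm{An}(w))$ has a path from $a$ to $b$ whose inner vertices lie in $\mathrm{De}(C)\setminus\{w\}$.

**Proof:** Take directed paths from $a$ and from $b$ to $w$ that enter $C$ at their first step. Delete $w$ from both. Their last remaining vertices are parents of $w$, so they are equal or joined. The resulting walk from $a$ to $b$ contains the required path. ∴

### 4.1 SECTIONS ¶A AND ¶B

By the moralization criterion, $\mathrm{Mb}(u)$ is the set of vertices joined to $u$ in $M(V)$. It contains $\mathrm{Adj}(u)$ and lies within distance two of $u$. Hence $|\mathrm{Mb}(u)|\le k^2$.

**Lemma 3:** The following hold at the start of ¶B and after every move.

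(I1) $\mathrm{Adj}(u)\subseteq N(u)$, with equality if $u$ is closed. If $u$ is open, then $F(u)\subseteq\mathrm{Adj}(u)$.

(I2) If $u$ is open, then every open vertex joined to $u$ in $M(\mathrm{An}(O(u)\cup\{u\}))$ belongs to $O(u)$.

(I3) If $y$ is closed, then $\mathrm{Out}(y)\subseteq\mathrm{De}(y)$. Moreover, $\mathrm{Out}(y)$ contains every child that $y$ shares with a vertex not adjacent to $y$.

**Proof:** All three hold initially. Assume that they hold before a given move.

For (I2), note that $O(u)$ only shrinks, and so does the moral graph in question. A vertex $v$ can leave $O(u)$ with both $u$ and $v$ still open only through a successful prune at $u$. The successful test involves every vertex of $O(u)\cup\{u\}$. It therefore shows that $v$ is not joined to $u$ in that moral graph, so (I2) is preserved.

Pruning removes only non-adjacent vertices, so it preserves (I1) and (I3). It remains to consider closing a vertex $u$.

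Let $v\in O(u)$ be non-adjacent to $u$. Put $A=\mathrm{An}(u,v)$ and $T=N(u)\cap A$. By (I3), $T^\circ\subseteq\mathrm{An}(T)\subseteq A$. Let $y$ be joined to $u$ in $M(A)$. By Lemma 1(a), $y\ne v$.

- If $y$ is adjacent to $u$, then $y\in T$ by (I1).
- If $y$ is open, then $y\in T$ by (I2), since $A\subseteq\mathrm{An}(O(u)\cup\{u\})$.
- Otherwise $y$ is closed and non-adjacent to $u$, and the two have a common child $c\in A$. Then $c\in T$ by (I1) and $c\in\mathrm{Out}(y)$ by (I3). Hence $y\in T^\circ$.

Lemma 1(d) gives $u\perp v\mid T^\circ\setminus\{v\}$, so $v$ is removed. Since $F(u)\subseteq\mathrm{Adj}(u)$, step 1 leaves $N(u)=\mathrm{Adj}(u)$. Step 2 removes $u$ from the list of every non-adjacent vertex. This establishes (I1).

The sets needed in step 3 exist, because every removal from a list rests on a successful test for that pair. If $c\in\mathrm{Out}(u)$, then $c\notin\mathrm{An}(u)$ by Lemma 1(e), so $c\in\mathrm{De}(u)$ by Lemma 1(b). Conversely, let $c$ be a common child of $u$ and a non-adjacent vertex $v$. Then $v\in\mathrm{Mb}(u)\setminus N(u)$, and no set containing $c$ d-separates $u$ and $v$. So $c\in\mathrm{Out}(u)$, which establishes (I3). ∴

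**Lemma 4:** In ¶B the counter $j$ never exceeds $k$. The step terminates after at most $(2k^22^k+k2^k+k^3)n$ tests.

**Proof:** Suppose that $j=k$ and a raise is about to be made. Strict descent is a strict partial order, so some open vertex $u$ has no open strict descendant.

No close is available, so $|N(u)|>k$. By (I1), $|F(u)|\le k$. No prune is available either, so $u$ has been tried without success with the present $j$ and $O(u)$. That attempt also used the present $F(u)$, since $F(u)$ changes only when $O(u)$ does.

At most $k-|F(u)|$ open vertices are adjacent to $u$. One of the selected vertices, say $v$, was therefore non-adjacent to $u$. Put $A=\mathrm{An}(O(u)\cup\{u\})$ and $T=F(u)\cap A$. The set $(O(u)\setminus\{v\})\cup T$ lies in $A$ and contains $\mathrm{Adj}(u)\cap A$. By Lemma 1(c) and (d), the corresponding test succeeded. This is a contradiction.

For a fixed $j$, each vertex is tried at most $k^2$ times, since $O(u)$ is non-empty and is smaller at each new attempt. With $f=|F(u)|$, an attempt costs $(j+1-f)2^f\le2^j$ tests. Summing over $j\le k$ gives at most $2k^22^k$ tests per vertex. Each vertex is closed once, at a cost of at most $k2^k$ tests in step 1 and $k^3$ in step 3. In particular, there are only finitely many moves. ∴

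### 4.2 SECTIONS ¶C AND ¶D

**Lemma 5:** An unshielded triple $\langle u,c,v\rangle$ is a collider triple if and only if $c\notin\mathrm{An}(u,v)$.

**Proof:** If $c\in\mathrm{An}(u,v)$, then $u,c,v$ is a path in $M(\mathrm{An}(u,v))$. Every d-separating set must then contain $c$.

Suppose that $c\notin\mathrm{An}(u,v)$. By symmetry, assume that $v$ is not a strict descendant of $u$. By Lemma 1(c) and (d), the set $\mathrm{Adj}(u)\cap\mathrm{An}(u,v)$ d-separates the pair. It is tested in ¶C and omits $c$. ∴

Thus the marks made in ¶C are true of $G$. It also follows, by Lemma 1(b), that $T^+\subseteq\mathrm{An}(T)$.

**Lemma 6:** Let $u$ and $v$ be at distance two.

(a) If $A$ is an ancestral set containing $u$ and $v$, and they are not joined in $M(A)$, then $\mathrm{Adj}(u)\cap A$ is good for $(u,v)$.

(b) If $t$ spoils $T$ for $(u,v)$, then $t\notin\mathrm{An}(T^+\cup\{u,v\})$.

(c) A collider triple $\langle u,c,v\rangle$ is dotted if and only if $c$ is not a descendant of a common child of $u$ and $v$.

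**Proof:** (a) Put $T=\mathrm{Adj}(u)\cap A$, so that $T^+\subseteq A$. Let $y$ be joined to $u$ in $M(A)$. If $y$ is adjacent to $u$, then $y\in T$. Otherwise they have a common child $c\in T$, and $c\notin\mathrm{An}(u,y)$ by Lemma 1(a). Lemma 5 then gives $y\in T^+$. Now apply Lemma 1(d).

(b) If $t$ belonged to this ancestral set, so would all of $(T\cup\{t\})^+$. By Lemma 1(e), $T\cup\{t\}$ would then be good.

(c) If $c$ descends from a common child, no set containing $c$ d-separates $u$ and $v$. Otherwise $A=\mathrm{An}(u,c,v)$ contains no common child, since one in $\mathrm{An}(u,v)$ would make the pair adjacent. Part (a) then gives a good set containing $c$. ∴

Parts (b) and (c) show that the marks made in ¶D are true of $G$.

### 4.3 SECTIONS ¶E AND ¶F

In ¶E we have $u\perp v\mid S$ and $z\in S$. If adding $w$ destroys the separation, then $w\notin\mathrm{An}(z)$ by Lemma 1(e).

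In ¶F, suppose that $w\in\mathrm{An}(z)$. A path from $y$ to $w$ in $M(\mathrm{An}(y,w))$ would then extend to a walk from $y$ to $z$ in $M(\mathrm{An}(y,z))$, contradicting $y\perp z$.

So the orientations in both steps are true of $G$. The next lemma, which is the centre of the proof, shows that there are enough of them. Call a d-separation $X\perp Y\mid Z$ *maximal* if neither $X$ nor $Y$ can be enlarged, with $Z$ fixed, while keeping the d-separation.

**Lemma 7:** Let $X\perp Y\mid Z$ be maximal, and put $A=X\cup Y\cup Z$. Then $A$ is ancestral. After ¶F, every edge between a vertex $z\in A$ and a vertex $w\notin A$ is oriented $z\Rightarrow w$.

**Proof:** In $M(\mathrm{An}(A))$ with $Z$ deleted, let $X'$ be the set of vertices reachable from $X$, and let $Y'$ be the rest. Then $X'\perp Y'\mid Z$, with $X\subseteq X'$ and $Y\subseteq Y'$. Maximality gives $\mathrm{An}(A)=A$.

Fix adjacent vertices $z\in A$ and $w\notin A$. Consider the components $C$ such that
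$$C\cap A=\emptyset,\qquad z\in P(C),\qquad w\in\mathrm{De}(C).\tag{1}$$
The component of $w$ is one of them, by Lemma 1(b). Choose one for which $\mathrm{An}(C)$ is minimal.

**Case 1:** Some $y\in P(C)\setminus\{z\}$ is not adjacent to $z$.

Since $y$ is an ancestor of $w$ distinct from $w$, we have $y\not\perp w$. So if $y\perp z$, step ¶F orients the edge. If there is a collider triple $\langle z,w,y'\rangle$, step ¶C does so. Assume that neither happens.

As $y\not\perp z$, there is a path from $z$ to $y$ in $M(\mathrm{An}(y,z))$. Inserting common children turns it into a walk within $\mathrm{An}(y,z)$ along arrows of $G$, traversed in either direction. Let $v$ be the last vertex of this walk within distance two of $z$. Its distance is exactly two, because either $v=y$ or the next vertex has distance at least three.

By Lemmas 1(a) and 6(a), the set $T=\mathrm{Adj}(z)\cap\mathrm{An}(z,v)$ is good for $(z,v)$. The set $T^+$ lies within distance two of $z$. It also lies in $\mathrm{An}(P(C))$, so it misses $\mathrm{De}(C)$. Since there is no collider triple $\langle z,w,y'\rangle$,
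$$(T\cup\{w\})^+=T^+\cup\{w\}.$$

Now follow the walk from $v$ to $y$, and then the path of Lemma 2 from $y$ to $z$. Both lie in $M(\mathrm{An}(w))$.

- On the first part, the vertices after $v$ are too far from $z$ to be in $T^+$. They differ from $w$ because they lie in $\mathrm{An}(P(C))$.
- On the second part, the inner vertices lie in $\mathrm{De}(C)\setminus\{w\}$.

Hence $z\not\perp v\mid(T^+\cup\{w\})\setminus\{v\}$. So $w$ spoils $T$, and ¶D orients $z\Rightarrow w$.

**Case 2:** Every vertex of $P(C)\setminus\{z\}$ is adjacent to $z$.

First, $P(C)\subseteq A$. For if $y\in P(C)\setminus A$, then Lemma 1(b) shows that the component of $y$ satisfies (1). Its ancestor set is strictly contained in $\mathrm{An}(C)$, contrary to the choice of $C$.

It follows that $A\cup C$ is ancestral. Each edge of $M(A\cup C)$ that is not in $M(A)$ has both ends in $C\cup P(C)$. If $P(C)$ missed $Y$, no edge would join $X\cup C$ to $Y$. We would then have $X\cup C\perp Y\mid Z$, contradicting maximality. By symmetry, $P(C)$ also meets $X$.

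Choose $u\in P(C)\cap X$ and $v\in P(C)\cap Y$. They are not joined in $M(A)$, so they are not adjacent. Hence neither is $z$, and $\langle u,z,v\rangle$ is unshielded.

By Lemma 6(a), the set $T_0=\mathrm{Adj}(u)\cap A$, which contains $z$, is good for $(u,v)$. Let $t\in C$ be a child of $u$. If $\langle u,t,y\rangle$ is a collider triple, then $y\in P(C)$ by Lemmas 5 and 1(b). Thus
$$(T_0\cup\{t\})^+\subseteq A\cup\{t\}.$$
Lemma 2 gives a path from $u$ to $v$ in $M(\mathrm{An}(t))$ whose inner vertices avoid $A\cup\{t\}$. So $t$ spoils $T_0$.

Step ¶E therefore chooses some set $T\ni z$ spoiled by $t$, not necessarily $T_0$, and puts $S=T^+\setminus\{v\}$. By Lemma 6(b), $\mathrm{An}(S\cup\{u,v\})$ omits $t$, so it is disjoint from $\mathrm{De}(C)$. In particular, $w$ is among the vertices tested. Lemma 2 gives $u\not\perp v\mid S\cup\{w\}$, and ¶E orients $z\Rightarrow w$. ∴

**Lemma 8:** Let $u\perp v\mid S$. Let $z\in S\cup\{u,v\}$ be adjacent to $w\notin S\cup\{u,v\}$. Suppose that either $u\not\perp v\mid S\cup\{w\}$, or $w$ is d-connected to both $u$ and $v$ given $S$. Then $z\Rightarrow w$ after ¶F.

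**Proof:** Extend the given d-separation to a maximal one, $X\perp Y\mid S$, with $u\in X$ and $v\in Y$. The set $A=X\cup Y\cup S$ is ancestral, and $M(A)$ has no edge between $X$ and $Y$. Either hypothesis is therefore incompatible with $w\in X\cup Y$. So $w\notin A$, and Lemma 7 applies. ∴

### 4.4 SECTION ¶G

With the notation of ¶G, suppose that $d\notin\mathrm{An}(c)$. By Lemma 6(c), the set $S=\mathrm{An}(u,c,v)\setminus\{u,v\}$ d-separates $u$ and $v$. It contains $c$, and by Lemma 5 it omits $d$. Since $d$ is adjacent to both $u$ and $v$, Lemma 8 gives $c\Rightarrow d$. So when there is no arrowhead at $d$, we have $d\in\mathrm{An}(c)$, and the tail is correct.

### 4.5 CONCLUSION OF THE PROOFS

**Proof of Theorem 1:** The edges are correct by Lemmas 3 and 4, and every mark has been shown to be true of $G$. An equivalent graph gives the same run, so the marks are true of it too. Thus $\Psi$ is a PAG for $G$.

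For the comparison, the step labels below are those of CCD. Its rules are justified in Richardson (1996, §§4.2–4.6), and its output is a PAG for $G$ by Theorem 1 of that paper.

- Its ¶B and ¶D mark only unshielded triples. By Lemmas 5 and 6(c), $\Psi$ has all these marks.
- Its ¶C, and the first branch of its ¶E, orient $z\Rightarrow w$ when $u\perp v\mid S$, $z\in S\cup\{u,v\}$, and $w$ is d-connected to both $u$ and $v$ given $S$. Its ¶F does so when adding $w$ destroys such a separation. Lemma 8 covers all three rules.
- The second branch of its ¶E puts a tail at $d$ in the configuration described in ¶G of QCD. That tail is correct, so $\Psi$ has no arrowhead there, and QCD supplies the tail.

The second trace in §3.2 shows that the containment can be strict. ∴

**Proof of Theorem 2:** Put $W=X\cup Y\cup Z$. A parent $w$ of a vertex $z$ is adjacent to $z$, and that edge has no arrowhead at $w$. Hence $\overline W$ is ancestral.

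Next, $\Psi^m(W)=M(\overline W)$. Adjacent vertices of $\overline W$ are joined in both graphs. Non-adjacent vertices $u,v$ are joined in $M(\overline W)$ exactly when they have a common child in $\overline W$. Such a child is the middle of an undotted collider triple, by Lemmas 5 and 6(c). Conversely, the middle of an undotted collider triple descends from a common child, and $\overline W$ is ancestral. Finally, by soundness and Lemma 5, the unshielded triples displayed as $u\Rightarrow c\Leftarrow v$ are exactly the collider triples.

If $Z$ separates $X$ from $Y$ in $M(\overline W)$, it does so in the subgraph $M(\mathrm{An}(W))$. Thus $X\perp Y\mid Z$.

Conversely, extend $X\perp Y\mid Z$ to a maximal d-separation $X'\perp Y'\mid Z$, and put $A=X'\cup Y'\cup Z$. Lemma 7 shows that $\overline W\subseteq A$. Since $Z$ separates $X$ from $Y$ in $M(A)$, it does so in $M(\overline W)$.

The output therefore determines the d-separations. They in turn determine the run of the algorithm. ∴

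**Proof of Theorem 3:** Steps ¶A and ¶F make $\binom n2$ tests each. For each vertex $u$, steps ¶C and ¶D make at most $k^22^k$ tests each. Step ¶E makes at most one test for each choice of $(z,v,t,w)$, hence at most $k^4$. Adding the bound of Lemma 4, the cost per vertex outside ¶A and ¶F is at most
$$4k^22^k+k2^k+k^3+k^4\le7k^22^k,$$
because $k+k^2\le2^{k+1}$.

The orientations in ¶F take time $O(kn^2)$. In ¶B, keep queues of the available moves. A close or prune at $u$ affects only $u$ and $\mathrm{Mb}(u)$, and there are at most $k$ raises. All remaining work is a scan of $k^{O(1)}2^k$ local items per vertex. ∴

## 5 PROOF OF THEOREM 4 (LOWER BOUNDS)

Parts (a) and (b) use a standard adversary argument. Suppose that a class contains a graph $G_0$ and $L$ *rivals*, none equivalent to $G_0$. Suppose also that each test distinguishes $G_0$ from at most one rival. An identifying algorithm must then make at least $L$ tests on $G_0$, since otherwise some rival gives the same run.

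Two further observations will be used.

- In an undirected graph, call a vertex *simplicial* if its neighbours are pairwise joined. Deleting simplicial vertices outside $X\cup Y\cup Z$ does not affect whether $Z$ separates $X$ from $Y$.
- A test on a disjoint union of graphs succeeds exactly when its restriction to every part does. Here a restriction with an empty side counts as a success. In particular, examples can be padded to $n$ vertices with isolated vertices.

### 5.1 PART (a): THE QUADRATIC TERM

This construction uses the non-locality found by Richardson (1997). Let $m=\lfloor n/2\rfloor\ge3$. The graph $G_0$ has a directed cycle $b_1\to\dots\to b_m\to b_1$ and vertices $a_1,\dots,a_m$, where $a_i$ has parents $b_{i-1}$ and $b_i$ (indices modulo $m$). For $i<j$, form the rival $G_{ij}$ by replacing the arrows into $a_i$ and $a_j$ with $a_i\to b_i$ and $a_j\to b_j$.

All these graphs have the same moral graph $H$, the union of the triangles $\{a_i,b_{i-1},b_i\}$. Their degree and PAG degree are at most four.

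If an ancestral set contains the cycle, its moral graph is $H$ with some of the simplicial vertices $a_l$ deleted. So every test is answered by separation in $H$, with one exception: $a_i\perp a_j\mid\emptyset$ succeeds in $G_{ij}$. Hence $\binom m2$ tests are necessary.

### 5.2 PART (a): THE EXPONENTIAL TERM

For DAGs, lower bounds are obtained by hiding a single independence in a clique (Mokhtarian *et al.* 2020; Zhang *et al.* 2024). With cycles, the same clique can be produced by a graph of much smaller degree.

**Lemma 9:** Let $K$ be a set of $\ell\ge64$ vertices. There is a graph on $K$ of degree $O(\sqrt\ell)$ with no d-separations. Further, let $K=\{x,y\}\cup S\cup B$ be a partition with $|S|,|B|\ge\ell/4$. Then there is a graph on $K$ of degree $O(\sqrt\ell)$ whose only d-separation is $x\perp y\mid S$.

**Proof:** Put $q=\lfloor\sqrt\ell/2\rfloor\ge4$, so that $\binom q2\le\ell/8\le\ell/4-2$. To *serve* a pair of groups of vertices by a vertex $c$ is to draw arrows to $c$ from all members of the two groups other than $c$.

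For the first graph, draw a directed cycle through $K$. Split $K$ into $q$ nearly equal groups, and serve each pair of groups by a different vertex. The only non-empty ancestral set is $K$, and $M(K)$ is complete.

For the second graph, put $A=S\cup\{x,y\}$ and proceed as follows.

1. Draw a directed cycle through $B$. Draw another through $A$, in which the successors $x'$ of $x$ and $y'$ of $y$ belong to $S$.
2. Split $K$ into $q$ nearly equal groups. Serve each pair by a different vertex of $B$.
3. Split $A$ into $\{x\}$, $\{y\}$ and $q-2$ nearly equal parts of $S$. Serve each pair except $\{x\},\{y\}$ by a different vertex of $S\setminus\{x',y'\}$.

The non-empty ancestral sets are $A$ and $K$, and $M(K)$ is complete. There is no arrow between $x$ and $y$, and they have no common child in $A$. All other pairs in $A$ are joined by step 3. So $M(A)$ lacks exactly the edge $xy$, and $x\perp y\mid S$ is the only d-separation.

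In both graphs the in-degree is at most $1+2\lceil\ell/(q-2)\rceil$, and the out-degree is at most $2q$. ∴

Let $\ell=k+1\ge64$. Take $G_0$ to be $\lfloor n/\ell\rfloor$ disjoint copies of the first graph of Lemma 9. A rival replaces one copy by a graph of the second kind.

By Chebyshev's inequality, at least half of the subsets $S\subseteq K\setminus\{x,y\}$ meet the size conditions. The number of rivals is therefore at least
$$\Big\lfloor\frac n\ell\Big\rfloor\binom\ell2 2^{\ell-3}\ \ge\ k2^{k-4}n.$$

A test that distinguishes $G_0$ from a rival fails in $G_0$ and succeeds in the rival. The altered copy is then the only copy met by both sides of the test, and the restriction of the test to that copy is $x\perp y\mid S$. So the test determines the rival, and $k2^{k-4}n$ tests are necessary.

For $k<63$ we have $k2^kn=O(n^2)$, and §5.1 suffices. The case $n=5$ is absorbed in the constant. Together these prove (a). ∴

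### 5.3 PART (b): BOUNDED IN-DEGREE

Let $m=\lfloor(n-2)/3\rfloor$. The *core* has vertices $x,y$ and $h_i,p_i$ for $1\le i\le m$, with arrows
$$y\to h_i\to p_i,\qquad x\to p_i,\qquad p_1\to\dots\to p_m,\qquad p_m\to x,\qquad p_m\to y.$$
It is strongly connected. In its moral graph each $h_i$ is joined to both $x$ and $y$, while $x$ and $y$ are not joined.

Add vertices $g_1,\dots,g_m$. For $I\subseteq\{1,\dots,m\}$, define $G_I$ as follows:

- if $i\in I$, draw $x\to g_i\to h_i$;
- if $i\notin I$, draw arrows from $x$, $y$ and $h_i$ to $g_i$.

Let $G_0$ be $G_\emptyset$ with the extra arrow $x\to y$. All these graphs have in-degree at most three, and every vertex other than $x$ and $y$ has degree at most four. The pair $x,y$ is adjacent in $G_0$. It is not adjacent in any $G_I$, because its common children there have no children. So each $G_I$ is a rival.

Let $H$ be the moral graph of $G_0$. It consists of the moral graph of the core, the edge $xy$, and edges from each $g_i$ to $x$, $y$ and $h_i$. Each $g_i$ is simplicial. Every non-empty ancestral set contains the core, so $G_0$ answers every test by separation in $H$.

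Suppose that $G_I$ answers the test $X\perp Y\mid Z$ differently. The test cannot involve any $g_i$ with $i\notin I$. If it did, the relevant moral graph would be $H$ with only some unmentioned vertices $g_l$ deleted.

The relevant moral graph is therefore the subgraph of $H$ induced by the core and $\{g_i:i\in I\}$, with the edge $xy$ removed. Removing this edge can change the answer only if every detour $x,g_i,y$ with $i\in I$ is blocked. Hence
$$I=\{i:g_i\in Z\}.$$
Each test thus distinguishes at most one of the $2^m$ rivals from $G_0$. ∴

### 5.4 PART (c): SMALL CONDITIONING SETS

Place the vertices around a circle in uniformly random order. Let the parents of each vertex be the $k/2$ vertices preceding it. The graph is strongly connected, so its d-separations are the separations of $M(V)$. That moral graph joins vertices at most $k/2$ places apart, so the PAG degree is $k$.

A set that separates two vertices must contain $k/2$ consecutive vertices on each of the two arcs between them. There are fewer than $n^2/2$ pairs of such disjoint blocks. A fixed set of size at most $s$ contains a given pair of blocks with probability at most $(s/n)^k$.

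Suppose that an identifying algorithm always makes at most $Q<(n/s)^k/n^2$ tests. Follow, for up to $Q$ tests, the run in which every test fails. By a union bound, this is the actual run with probability greater than $1/2$. So more than half of the orderings give the same output.

But $M(V)$ is neither empty nor complete. It therefore has at least two labelled versions, all equally likely and pairwise inequivalent. No equivalence class has probability greater than $1/2$, a contradiction. ∴
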